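# RKHS-Norm Convergence and the Critical Source Exponent $2^{-2/3}$ for Smooth Deep Networks Trained by (Stochastic) Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for wide deep neural networks (DNNs) often assume that the target satisfies a source condition with respect to the infinite-width neural tangent kernel. We ask whether the trained network satisfies such a condition itself, uniformly in its width $m$. We consider symmetrically initialized tanh and sigmoid networks of any fixed depth, trained by gradient descent (GD) or stochastic gradient descent (SGD). We prove that the network converges to its kernel counterpart in the norm of the limiting reproducing kernel Hilbert space (RKHS), at rate $m^{-1/2+\epsilon}$. Convergence persists in the stronger norm of source exponent $\beta$, at rate $m^{4\beta^3-1+\epsilon}$, for $1/2\le\beta<2^{-2/3}$. For tanh this exponent is exact, and above $2^{-2/3}$ the norm of the trained network diverges polynomially in $m$. The threshold does not depend on the depth, the dimension or the data. As applications, we obtain convergence to the minimum-norm interpolant and learning rates for DNNs, both in the RKHS norm.

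## 1 Introduction

A wide network trained by gradient methods behaves like a kernel method for the neural tangent kernel (NTK) [12]. Zhou, Wang, Wagner, Lei, Kloft and Ying [22] recently quantified this for DNNs with smooth activations. After $T$ steps of size $\eta$, the network $f_{\mathbf W(T)}$ is within $\widetilde O((\eta T)^2m^{-1/2})$ in $L^2$ of the kernel GD iterate $g_T$. They then transfer risk bounds from $g_T$ to the network.

Their comparison passes through two spaces: the RKHS $\mathcal H_K$ of the limiting kernel and the random RKHS of the finite-width kernel. It connects them through the supremum norm, and therefore gives no information on the size of the network in $\mathcal H_K$. Yet this size is the complexity that lazy training is said to keep small. This leads to our first question.

> *Does the trained network converge to kernel GD in the norm of the limiting RKHS?*

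The RKHS norm is the case $\beta=1/2$ of the scale of norms in which source conditions are expressed. The iterate $g_T$ has finite norm for every $\beta<1$, so one may ask for more.

> *Which source conditions does the trained network satisfy uniformly in its width?*

Our contributions are the following.

- **Convergence in the RKHS norm and beyond.** For tanh and sigmoid networks and $1/2\le\beta<\beta_*:=2^{-2/3}\approx0.63$, the gap in the source norm of exponent $\beta$ is at most $(\eta T)^2m^{4\beta^3-1+\epsilon}$. At $\beta=1/2$ this is the rate of [22], up to the factor $m^\epsilon$, in a norm that controls every derivative.

- **A sharp threshold.** For tanh, the exponent $4\beta^3-1$ is attained at every depth and for every data set with $g_T\ne0$. For $\beta>\beta_*$ the source norm of the trained network grows polynomially in $m$.

- **Key technical tools.** We introduce width-dependent norms that are stable under composition with the activation. With them we prove that the finite-width deep NTK concentrates in the source norms of its own limit.

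## 2 Related Work

**Network–kernel approximation.** Early quantitative results compare predictions at fixed inputs [1, 13]. Population-norm comparisons and optimal risk bounds are known for shallow smooth networks [16, 17], deep ReLU networks [23] and deep smooth networks [22]. Welper [20] studies training in a Sobolev scale, and Favaro et al. [10] prove functional central limit theorems at initialization. For our activations, $\mathcal H_K$ is contained in every Sobolev space [11], and estimates of finite Sobolev order do not control its norm. We know of no earlier proof that trained finite-width networks converge in the norm of the limiting RKHS.

**Networks as elements of an RKHS.** Certain smooth networks belong to the RKHS of a specially designed kernel, with norm bounded in terms of the weights [5, 21]. These results do not concern convergence as the width grows. In the opposite direction, a Gaussian process almost surely lies outside its own RKHS when that space is infinite-dimensional [9].

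**Spectra of neural kernels.** We use dual activations [7], the eigenvalue formula for dot-product kernels [2], and the order–chaos parameter $\chi$ of [18] (see also [8]). Murray et al. [15] bound the eigenvalues of the shallow tanh NTK from above by $e^{-c\sqrt k}$. We need two-sided logarithmic asymptotics, which we derive as an auxiliary lemma.

**Borrowed techniques.** The telescoping sum in Lemma 8 is Meyer's device for paralinearization [14]. Lemma 12 uses Price's Gaussian interpolation formula [19]. The energy argument in Lemma 14 adapts the trajectory bound of [22]. Bai and Lee [3] also use sign symmetries to remove terms from the Taylor expansion of a network.

## 3 Problem Settings

Fix $d\ge2$ and $L\ge1$. Inputs lie in $\mathcal X=\mathbb S^{d-1}$ and labels lie in $[-1,1]$.

### 3.1 Analyzed Model

We use the model of [22] with either of the two activations named there: $\sigma(z)=\tanh z$ or $\sigma(z)=1/(1+e^{-z})$. With $Z\sim\mathcal N(0,1)$ and $c_\sigma=1/\mathbb E\sigma(Z)^2$, let

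$$o^0(x)=x,\qquad o^\ell(x)=\sqrt{c_\sigma/m}\;\sigma\big(\mathbf W^\ell o^{\ell-1}(x)\big),\qquad f_{\mathbf W}(x)=\mathbf a^\top o^L(x).$$

Every hidden layer has the same even width $m$. The $j$-th row of $\mathbf W^\ell$ is $\mathbf w_j^\ell$.

### 3.2 Learning Algorithms

The initialization is symmetric. All weights are independent $\mathcal N(0,1)$ variables, except that $\mathbf w^L_{j+m/2}(0)=\mathbf w^L_j(0)$ and $a_{j+m/2}=-a_j$ for $j\le m/2$. All hidden layers are trained, and $\mathbf a$ stays fixed.

Let $B_0,B_1,\dots$ be finite batches of labeled points, and let $\mathbb A_i$ denote the average over $(x,y)\in B_i$. The update is

$$\mathbf W(i+1)=\mathbf W(i)-\eta\,\mathbb A_i\big[(f_{\mathbf W(i)}(x)-y)\nabla f_{\mathbf W(i)}(x)\big].$$

GD uses the whole sample as every batch, and SGD uses random singletons. We write $\tau=\max\{1,\eta T\}$.

### 3.3 Kernel Regression and Source Norms

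Let $\kappa(u)=c_\sigma\mathbb E\sigma(Z)\sigma(Z')$, where $Z,Z'$ are standard Gaussians with correlation $u$. Let $\kappa_\ell$ be the $\ell$-fold iterate of $\kappa$, and put $\chi=\kappa'(1)$. The finite-width NTK and its limit are

$$K^m(x,x')=\langle\nabla f_{\mathbf W(0)}(x),\nabla f_{\mathbf W(0)}(x')\rangle,\qquad K(x,x')=\kappa_{L-1}(x^\top x')\,\kappa'\big(\kappa_{L-1}(x^\top x')\big).$$

In particular $K(x,x)=\chi$. With $K_x=K(\cdot,x)$, the kernel iteration on the same batches is

$$g_0=0,\qquad g_{i+1}=g_i-\eta\,\mathbb A_i\big[(g_i(x)-y)K_x\big].$$

Equip $\mathcal X$ with the uniform probability measure $\mu$. Let $P_k$ project onto the spherical harmonics of degree $k$, and let $\lambda_k$ be the eigenvalue of the integral operator of $K$ on that space. The **source norm** of exponent $\beta$ is given by

$$\|F\|_\beta^2=\sum_{k\ge0}\lambda_k^{-2\beta}\|P_kF\|_{L^2}^2,$$

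where we require $P_kF=0$ whenever $\lambda_k=0$. A bound on $\|F\|_\beta$ is the source condition of [22, Assumption 3] for uniform inputs. The norm $\|F\|_{1/2}=\|F\|_{\mathcal H_K}$ does not depend on an input distribution. The training data need not be drawn from $\mu$.

## 4 Overview of Our Results

### 4.1 The Source Exponent of a Trained Network

**Theorem 1 (Informal).** *Train a tanh network of any fixed depth for a fixed number of steps, and suppose that $g_T\neq0$. As $m\to\infty$:*

1. *$\|f_{\mathbf W(T)}-g_T\|_\beta=m^{4\beta^3-1+o(1)}$ for $1/2\le\beta<2^{-2/3}$;*
2. *$\|f_{\mathbf W(T)}\|_\beta$ diverges polynomially for $\beta>2^{-2/3}$.*

*The upper bound in (1) also holds for the sigmoid.*

Each individual network has finite norm for every $\beta$. The threshold therefore describes what is lost as the width grows.

**Why the result is nontrivial.** Already for $L=1$, the tangent feature $\sqrt{c_\sigma}\,\sigma'(\mathbf w^\top x)x$ has expected squared RKHS norm $\dim\mathcal H_K=\infty$. The usual variance bound for random features is thus unavailable. In a deep network, these heavy-tailed functions are also composed with further nonlinearities and moved by training.

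**Where the exponent comes from.** The following heuristic guides the proofs. The activation has complex poles, and a steep neuron has a pole close to the real sphere. A pole within distance $r$ occurs with probability about $e^{-A/r^2}$, for a constant $A$, and it produces harmonic coefficients of size $e^{-kr}$. Averaging their squares gives $\lambda_k\approx\exp(-3A^{1/3}k^{2/3})$. Such a neuron then has source norm about

$$\max_k\exp\big(3\beta A^{1/3}k^{2/3}-kr\big)=\exp(4\beta^3A/r^2).$$

The steepest of $m$ neurons has $A/r^2\approx\log m$, and it enters the predictor with weight $1/m$. Its contribution is $m^{4\beta^3-1}$, in which $A$ has cancelled.

### 4.2 Comparison with Prior Work

| Work | Activation | Norm | Gap for GD | Matching lower bound in $m$ |
|---|---|---|---|---|
| [22] | bounded $C^2$ | $L^2$ | $\tau^2m^{-1/2}$ | none given |
| This paper | tanh, sigmoid | $\mathcal H_K$ | $\tau^2m^{-1/2}$ | for tanh |
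| This paper | tanh, sigmoid | source, $1/2<\beta<\beta_*$ | $\tau^2m^{4\beta^3-1}$ | for tanh |

*Table 1. Network–kernel gaps for DNNs, omitting logarithms and factors $m^\epsilon$.*

Our upper bound holds for all data sets and batch sequences at once, and it places no restriction on $\tau$ in terms of the sample size. On the other hand, [22] covers more activations and tracks the dependence on $d$ and $L$, which we do not. Remark 1 explains why the RKHS norm calls for more smoothness.

## 5 Main Results

An event holds *with high probability* (w.h.p.) if its probability over the initialization is at least $1-Cm^{-c}$. Constants $C,c>0$ may depend on $\sigma,d,L$ and on the exponents in the statement at hand, but never on $m$.

### 5.1 Network–Kernel Approximation in Source Norms

**Theorem 2 (Approximation for GD and SGD).** *Let $\beta\in[1/2,\beta_*)$ and $\epsilon>0$. W.h.p., simultaneously for all batch sequences, all $\eta\le1/(2\chi)$ and all $T$ with $\tau\le m^{1/4}$,*

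$$\|f_{\mathbf W(T)}-g_T\|_\beta\le\tau^2\,m^{4\beta^3-1+\epsilon}.$$

*In particular, $\|f_{\mathbf W(T)}-g_T\|_{\mathcal H_K}\le\tau^2m^{-1/2+\epsilon}$.*

The main ingredient is a concentration theorem for the kernel.

**Theorem 3 (Concentration of the NTK).** *Let $\beta\in[1/2,\beta_*)$ and $\epsilon>0$. W.h.p.,*

$$\sup_{x\in\mathcal X}\|K^m_x-K_x\|_\beta\le m^{4\beta^3-1+\epsilon}.$$

**Proof sketch.** Let $f^{\rm lin}_T$ be the linearization of the trained network at its initialization.

**(1) Control of $K^m-K$.** We construct Hilbert norms $[\cdot]_t$ in which a typical neuron has bounded second moment, while exceptionally steep neurons contribute a first moment of order $m^{-1/2}$. In these norms we compare networks of widths $m$ and $2m$ layer by layer. Passing to $\|\cdot\|_\beta$ costs a factor $m^{4\beta^3-1/2+\epsilon}$, and we then sum over dyadic widths.

**(2) Control of $f_{\mathbf W(T)}-f_T^{\rm lin}$.** The network is holomorphic in a complex neighborhood of the sphere of radius of order $(\log m)^{-1/2}$. The symmetric initialization makes the remainder $\widetilde O(\tau^2/m)$ there. Passing from this bound to $[\cdot]_t$ costs at most $\sqrt m$.

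**(3) Control of $f_T^{\rm lin}-g_T$.** The linearized network follows a perturbed kernel iteration inside $\mathcal H_K$, where each step is nonexpansive.

Complete proofs are in Appendices B and C.

### 5.2 Sharpness of the Threshold

**Theorem 4 (Exact exponent and divergence).** *Let $\sigma=\tanh$. Fix the batches, $\eta\le1/(2\chi)$ and $T$, and suppose that $g_T\ne0$. Let $m\to\infty$.*

1. *For $\beta\in[1/2,\beta_*)$, the ratio $\log\|f_{\mathbf W(T)}-g_T\|_\beta/\log m$ tends to $4\beta^3-1$ in probability.*
2. *For $\beta>\beta_*$, there is $c>0$ such that $\mathbb P(\|f_{\mathbf W(T)}\|_\beta\ge m^c)\to1$.*

The proof, in Appendix D, isolates one steep neuron in the last hidden layer. The randomness of its output weight prevents the other neurons from cancelling it.

### 5.3 Implicit Bias and Learning Rates in the RKHS Norm

The first application shows that the minimum-norm description of lazy training holds for the norm of the finite network itself.

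**Corollary 5.** *Fix a sample with $x_i\ne\pm x_j$ for $i\neq j$, and let $g^\dagger$ be its interpolant of minimum $\mathcal H_K$-norm. Run GD with $\eta=1/(2\chi)$ for $T\le m^{1/5}$ steps, where $T\to\infty$. Then $\|f_{\mathbf W(T)}-g^\dagger\|_{\mathcal H_K}\to0$ in probability.*

Next, draw $n$ independent points from a distribution $\rho$, and let $\Sigma=\mathbb E_\rho[K_x\otimes K_x]$. Assume the source and effective dimension conditions

$$f_\rho\in\Sigma^{\beta_0-1/2}\mathcal H_K,\qquad \operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le C\lambda^{-\gamma}\quad(\lambda>0),$$

where $f_\rho$ is the regression function, $\beta_0>1/2$ and $\gamma\in(0,1)$.

**Corollary 6.** *Let $\epsilon>0$. Run GD with $\eta=1/(2\chi)$, $T=\lceil n^{1/(2\beta_0+\gamma)}\rceil$ and $m\ge n^{\frac{2\beta_0+3}{2\beta_0+\gamma}+\epsilon}$. Then*

$$\|f_{\mathbf W(T)}-f_\rho\|^2_{\mathcal H_K}=O_{\mathbb P}\Big(n^{-\frac{2\beta_0-1}{2\beta_0+\gamma}}\Big).$$

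*For uniform inputs, every $\gamma\in(0,1)$ is admissible, and the limiting exponent $1-1/(2\beta_0)$ is minimax optimal over the unit ball of $\|\cdot\|_{\beta_0}$.*

Thus the width $n^{(2\beta_0+4)/(2\beta_0+\gamma)}$ used in [22] for prediction already suffices for recovery in the RKHS norm. The same rate follows for every derivative, and for the squared error under any test distribution.

## 6 Conclusion

Trained tanh and sigmoid networks converge to their kernel limit in its own RKHS norm, and in source norms up to exponent $2^{-2/3}$. For tanh this threshold is sharp. We have not proved the lower bound for the sigmoid, and we have not settled the endpoint $\beta=2^{-2/3}$. The dependence on dimension and depth also remains open.

---

# Appendix

## A Problem Reformulation

Throughout, $m$ is sufficiently large. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of weights. Lipschitz constants refer to geodesic distance. The space of harmonics of degree $k$ has dimension $d_k\le C(1+k)^{d-2}$.

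From now on $o^\ell$ denotes the layer output **at initialization**. Put

$$G_j^\ell=\mathbf w_j^\ell(0)^\top o^{\ell-1},\qquad G_j=G^L_j,\qquad Q^\ell(x,x')=o^\ell(x)^\top o^\ell(x').$$

At initialization the paired neurons cancel for all values of the first $L-1$ layers, so the gradients with respect to those layers vanish, as observed in [22]. Hence, if the last layer of $\mathbf U$ has rows $\mathbf u_j$,

$$\Lambda\mathbf U:=\langle\mathbf U,\nabla f_{\mathbf W(0)}(\cdot)\rangle=\sqrt{c_\sigma/m}\sum_{j\le m}a_j\sigma'(G_j)\,\mathbf u_j^\top o^{L-1},\tag{1}$$

$$K^m(x,x')=Q^{L-1}(x,x')\,\frac{2c_\sigma}{m}\sum_{j\le m/2}a_j^2\sigma'(G_j(x))\sigma'(G_j(x')).\tag{2}$$

### A.1 The Activation

Let $b=\pi/2$ for tanh and $b=\pi$ for the sigmoid. Let $\mathcal S$ be the class of functions that are real on $\mathbb R$, holomorphic on $|\operatorname{Im}z|<b$, and bounded on each narrower strip. It contains $\sigma$ and is closed under products and derivatives.

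The Hermite expansion [7] gives $\kappa(u)=\sum_jp_ju^j$, where $p_j=c_\sigma(\mathbb E\sigma^{(j)}(Z))^2/j!$ and $\sum_jp_j=1$. Both activations have the classical representation

$$\sigma(z)=\sigma(0)+\int_0^\infty\frac{\sin\xi z}{\sinh b\xi}\,d\xi.$$

Thus $p_j=0$ for even $j\ge2$. For odd $j$ we have $|\mathbb E\sigma^{(j)}(Z)|=\int_0^\infty\xi^je^{-\xi^2/2}/\sinh(b\xi)\,d\xi$. Restricting the integral to $[\sqrt j,\sqrt j+1]$ and applying Stirling's formula gives

$$p_j\ge c\,j^{-1/2}e^{-2b\sqrt j}\qquad(j\text{ odd}).\tag{3}$$

For tanh, $p_0=0$ and $p_3>0$, so $\chi=\sum_jjp_j>1$. For the sigmoid, $c_\sigma\le4$ and $|\sigma'|\le1/4$, so $\chi=c_\sigma\mathbb E\sigma'(Z)^2<1$. Define

$$v=\max\{1,\chi^{L-1}\},\qquad A=\frac{b^2}{2v},\qquad r_m=\sqrt{A/\log m}.$$

### A.2 Width-Dependent Norms

For $r>0$ and $k\ge0$, let

$$h(r)=\max\Big\{\frac A{2r^2},\ \frac A{r^2}-\frac12\log m\Big\},\qquad\Omega(k)=\inf_{r>0}\{kr+h(r)\}.$$

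For $0<t<1$, define

$$[F]_t^2=\sum_ke^{2t\Omega(k)}\|P_kF\|_{L^2}^2.$$

For vector-valued $F$ we sum the squares over the coordinates. The *starred* objects $\Omega^*$ and $[\cdot]^*_t$ are defined in the same way from $h^*$, which equals $h$ on $[r_m,\infty)$ and $+\infty$ below $r_m$.

Both $\Omega$ and $\Omega^*$ are increasing, concave and zero at the origin, hence subadditive. Moreover,

$$\Omega^*(k)\ge\Omega(k)\ge\tfrac32A^{1/3}k^{2/3},\qquad\Omega^*(k)\ge kr_m,\qquad e^{h(r_m)}=\sqrt m.\tag{4}$$

Along a great circle we write $F(\theta)=F(x\cos\theta+\nu\sin\theta)$, where $x\perp\nu$ are unit vectors. The *tube* $\mathcal T(r)\subset\mathbb C^d$ consists of all points $x\cos\theta+\nu\sin\theta$ with $|\operatorname{Im}\theta|\le r$. A bound for $F$ on $\mathcal T(r)$ always refers to holomorphic extensions along all great circles.

On a great circle, $P=P_kF$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality $\|P^{(N)}\|_\infty\le k^N\|P\|_\infty$ gives, for real $\theta$ and complex $\zeta$,

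$$|P(\theta+\zeta)-P(\theta)-\zeta P'(\theta)|\le(k|\zeta|)^2e^{k|\zeta|}\|P\|_\infty.\tag{5}$$

**Lemma 7.** *Let $0<t<s<1$. Statements (a)–(c) hold with and without stars.*

*(a) For each fixed $N$, $\sum_k(1+k)^Ne^{t\Omega(k)}\|P_kF\|_\infty\le C[F]_s$. In particular, $\|F\|_{C^N}\le C[F]_s$.*

*(b) $[FG]_t\le C[F]_s[G]_s$.*

*(c) If $|F|\le M$ on $\mathcal T(sr)$, then $[F]_t\le CMe^{sh(r)}$.*

*(d) If $|\zeta|\le tr_m$, then $|F(\theta+\zeta)-F(\theta)-\zeta F'(\theta)|\le C|\zeta|^2[F]_s^*$.*

*Proof.* Part (a) follows from $\|P_kF\|_\infty\le\sqrt{d_k}\|P_kF\|_{L^2}$ and (4). For (b), the product $P_kF\,P_lG$ has degree at most $k+l$. Its norm is therefore at most $e^{t\Omega(k)+t\Omega(l)}\|P_kF\|_\infty\|P_lG\|_\infty$, and we sum using (a). Part (d) follows from (5), (a) and $kr_m\le\Omega^*(k)$.

For (c), recall that $P_kF(x)=d_k\int F(x')C_k(x^\top x')\,d\mu(x')$, where the normalized Gegenbauer polynomial satisfies $|C_k|\le1$. In this integral we may replace $F$ by its average over the rotations fixing $x$. That average is an even function of the angle $\theta$ to $x$, and its $l$-th cosine coefficient is at most $2Me^{-lsr}$ in absolute value.

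Since $\cos l\theta$ is a polynomial of degree $l$ in $x^\top x'$, the terms with $l<k$ integrate to zero. Using $lr\ge\Omega(l)-h(r)$, we obtain

$$\|P_kF\|_\infty\le2Md_k\sum_{l\ge k}e^{-lsr}\le2Md_k\,e^{sh(r)}e^{-t\Omega(k)}\sum_{l\ge k}e^{-(s-t)\Omega(l)}.\tag{6}$$

Now (4) gives (c). ∎

## B Concentration of the NTK in Source Norms

### B.1 Bounds for a Single Neuron

**Lemma 8 (Composition).** *Let $0<t<s<1$. There is a constant $C_1$ with the following property. For real $G$ with $[G]_s<\infty$, put*

$$R=\operatorname{Lip}(G)+C_1(1+[G]_s)^{1/2},\qquad\omega(G)=\exp\big(s^2R^2/(2v)\big).$$

*Then, for each $\psi\in\mathcal S$,*

$$[\psi(G)]_t\le C\max\{\omega(G)^{1/2},\,m^{-1/2}\omega(G)\}.$$

*The same holds with starred norms throughout, provided that $\omega(G)\le m$.*

*Proof.* We treat both versions together. Put $\bar t=(t+s)/2$, $\bar r=b/(sR)$ and $\omega=\omega(G)$. Then $A/\bar r^2=\log\omega$, so

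$$e^{h(\bar r)}=\max\{\omega^{1/2},m^{-1/2}\omega\}.$$

In the starred case, the hypothesis says that $\bar r\ge r_m$.

For $k\ge1$ let $r(k)$ be the minimizer in the definition of $\Omega(k)$, and set $r(0)=\infty$. This sequence is nonincreasing. For $k\ge1$ it satisfies $r(k)\ge(A/k)^{1/3}$ and $kr(k)\le\Omega(k)$. It tends to zero in the unstarred case and eventually equals $r_m$ in the starred case. Let $N\ge1$ be the least index with $r(N)\le\bar r$, and write $G_{\le k}=\sum_{l\le k}P_lG$.

*Claim. If $r(k+1)\le r\le\min\{r(k),\bar r\}$, then $|\operatorname{Im}G_{\le k}|\le\bar tb/s<b$ on $\mathcal T(\bar tr)$.*

By Lemma 7(a) and $r\ge(A/(k+1))^{1/3}$,

$$\operatorname{Lip}(G_{\le k})\le\operatorname{Lip}(G)+C[G]_s/(k+1)\le\operatorname{Lip}(G)+Cr[G]_s.$$

For $l\le k$ we have $lr\le\Omega(l)$. Apply (5) with imaginary $\zeta$ to each $P_lG$, and sum using Lemma 7(a). On $\mathcal T(\bar tr)$ this gives

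$$|\operatorname{Im}G_{\le k}|\le\bar tr\big(\operatorname{Lip}(G)+C_0r[G]_s\big),$$

with $C_0$ independent of $C_1$. Since $r\le b/(sC_1(1+[G]_s)^{1/2})$, the bracket is at most $R$ once $C_1^2\ge C_0b/s$. As $rR\le b/s$, the claim follows.

Now write

$$\psi(G)=\psi(G_{\le N-1})+\sum_{k\ge N}\big(\psi(G_{\le k})-\psi(G_{\le k-1})\big).$$

By the claim, the first term is bounded by $C$ on $\mathcal T(\bar t\bar r)$. Lemma 7(c) bounds its norm by $Ce^{h(\bar r)}$.

For $k\ge N$, the claim with $r=r(k)$ applies to both $G_{\le k}$ and $G_{\le k-1}$. Hence the $k$-th difference is at most $Ce^{\bar tkr(k)}\|P_kG\|_\infty$ on $\mathcal T(\bar tr(k))$. By Lemma 7(c), its norm is at most $Ce^{\bar t\Omega(k)}\|P_kG\|_\infty$. These norms sum to at most $C[G]_s\le C\omega^{1/2}$. ∎

Call a vector-valued map $o$ on $\mathcal X$ **$s$-regular** if $[o]_s\le C$ and $\operatorname{Lip}(o)^2\le v/s$.

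**Lemma 9.** *Let $o$ be $s$-regular, and let $G=\mathbf w^\top o$ with $\mathbf w$ standard Gaussian. For $y\geq0$,*

$$\mathbb P(\operatorname{Lip}(G)>C+y)\le e^{-sy^2/(2v)},\qquad\mathbb P([G]_s>C+y)\le e^{-cy^2}.$$

*Moreover, $\mathbb E\,\omega(G)^{1+c}\le C$. The same statements hold with stars.*

*Proof.* We have $\mathbb E[G]_s^2=[o]_s^2$ and $\operatorname{Lip}(G)\le C[G]_s$, so both variables have bounded means. As functions of $\mathbf w$, the variables $\operatorname{Lip}(G)$ and $[G]_s$ have Lipschitz constants at most $\operatorname{Lip}(o)$ and $[o]_s$. Gaussian concentration gives the two tail bounds.

Choose $\delta>0$ with $(1+\delta)s^2<s$. Then

$$\log\omega(G)\le(1+\delta)s^2\operatorname{Lip}(G)^2/(2v)+C(1+[G]_s),$$

and the moment bound follows from Hölder's inequality. ∎

### B.2 The Network at Initialization

**Lemma 10.** *Let $1\le\ell\le L$, $0<t<1$ and $\epsilon>0$. There is $b'<b$ such that w.h.p. $o^{\ell-1}$ is $t$-regular and the following hold.*

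*(a) $[o^\ell]_t^*\le C$.*

*(b) $\|Q^\ell-\kappa_\ell(x^\top x')\|_{C^2(\mathcal X\times\mathcal X)}\le\epsilon$.*

*(c) $|\operatorname{Im}G_j^\ell|\le b'$ on $\mathcal T(tr_m)$ for every $j$.*

*(d) $[\Lambda\mathbf U]_t\le C\|\mathbf U\|$ for every $\mathbf U$.*

*For (a)–(c), the value of $v$ may be replaced by any number at least $\max\{1,\chi^{\ell-1}\}$.*

*Proof.* We use induction on $\ell$, for all $t$ and $\epsilon$ at once. Fix $s\in(t,1)$.

The map $o^{\ell-1}$ is w.h.p. $s$-regular for the starred norm, and hence for the unstarred norm. This is clear for $o^0(x)=x$. For $\ell>1$ it follows from (a) and (b) for the preceding layer. Indeed, along any great circle,

$$|\partial_\theta o^{\ell-1}|^2=\partial_\theta\partial_{\theta'}Q^{\ell-1}\big|_{\theta'=\theta},$$

which is arbitrarily close to $\kappa_{\ell-1}'(1)=\chi^{\ell-1}\le v$.

Condition on the preceding layers. The $G_j^\ell$ are then i.i.d., where we keep only $j\le m/2$ if $\ell=L$. Lemma 9 and a union bound show that w.h.p. all $j$ satisfy $\omega(G_j^\ell)\le m$ and $[G_j^\ell]_s^*\le C\sqrt{\log m}$. On this event, Lemma 8 gives

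$$\big([\psi(G_j^\ell)]_t^*\big)^2\le C\omega(G_j^\ell),\qquad\psi\in\{\sigma,\sigma'\}.$$

The von Bahr–Esseen inequality [4] bounds the $q$-th absolute moment of a sum of independent centered variables by twice the sum of their $q$-th absolute moments, for $1\le q\le2$. With Lemma 9, it shows that the averages of $\omega(G_j^\ell)$ and of $a_j^2\omega(G_j^L)$ are w.h.p. bounded by a constant. This proves (a).

It also gives $m^{-1}\sum_ja_j^2[\sigma'(G_j)]_t^2\le C$ for every $t<1$. Part (d) then follows from (1), Lemma 7(b) and the Cauchy–Schwarz inequality.

The bound $\omega(G_j^\ell)\le m$ implies $\operatorname{Lip}(G_j^\ell)\le b/(sr_m)$. By Lemma 7(d), on $\mathcal T(tr_m)$,

$$|\operatorname{Im}G_j^\ell|\le tb/s+Cr_m^2\sqrt{\log m}=tb/s+o(1).$$

This proves (c). By the identity theorem, these extensions agree with the network evaluated at complex inputs.

For (b), first fix a pair of inputs. Hoeffding's inequality, the induction hypothesis and continuity of Gaussian expectations in the covariance show that $Q^\ell-\kappa_\ell$ is w.h.p. smaller there than any given constant. By (a), this difference is bounded in $C^3$. By the Arzelà–Ascoli theorem, a function with a given $C^3$ bound has $C^2$ norm at most $\epsilon$ if it is small enough on a sufficiently fine finite net. A union bound over that fixed net finishes the proof. ∎

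### B.3 From Width-Dependent Norms to Source Norms

Let $\mathcal K$ be the set of positive odd integers if $\sigma=\tanh$ or $L=1$, and the set of all nonnegative integers otherwise.

**Lemma 11.** *We have $\lambda_k>0$ exactly for $k\in\mathcal K$, and along $\mathcal K$,*

$$\log\lambda_k=-(3+o(1))A^{1/3}k^{2/3}.\tag{7}$$

*Consequently, for $\beta\in[1/2,\beta_*)$ and $\epsilon>0$ there is $t<1$ such that*

$$\|F\|_\beta\le Cm^{4\beta^3-1/2+\epsilon}[F]_t\tag{8}$$

*whenever $P_kF=0$ for all $k\notin\mathcal K$.*

*Proof.* *Lower bound.* Write $K(x,x')=\sum_jq_j(x^\top x')^j$, where $q_j\ge0$. The Funk–Hecke formula gives [2]

$$\lambda_k=\sum_{j\in k+2\mathbb N_0}q_j\mu_{k,j},\qquad\mu_{k,j}=\frac{\Gamma(d/2)\,j!}{2^j\,\big(\frac{j-k}2\big)!\;\Gamma\big(\frac{j+k+d}2\big)}.\tag{9}$$

For $j\asymp k^{4/3}$, Stirling's formula gives $\log\mu_{k,j}=-(1+o(1))k^2/(2j)$.

Let $k\in\mathcal K$, and let $N$ be an odd integer nearest to $(k^2/(2bv))^{2/3}$. We claim that the coefficients $q_j$ with $j\equiv k\pmod 2$ and $j=(v+o(1))N$ have total mass at least $cp_N$. Note that $\sum_jq_ju^j=\sum_llp_l\kappa_{L-1}(u)^l$.

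- If $\sigma=\tanh$ or $L=1$, this series dominates $p_N\kappa_{L-1}^N$ coefficientwise. Here $\kappa_{L-1}$ is the generating function of an odd-valued random variable with mean $v$. The claim follows from the law of large numbers.
- Otherwise $v=1$ and $p_0>0$. The series dominates $p_3(p_1^{L-2}\kappa)^3$, and hence $cp_N(u^N+u^{N+1})$. The claim follows again.

With (3), we obtain

$$\log\lambda_k\ge-(1+o(1))\Big(2b\sqrt N+\frac{k^2}{2vN}\Big)=-(3+o(1))A^{1/3}k^{2/3}.$$

The claim and (9) also give $\lambda_k>0$ for every $k\in\mathcal K$. If $\sigma=\tanh$ or $L=1$, then $K$ is odd and the even eigenvalues vanish.

*Upper bound.* By (2), Lemma 10(b) and the law of large numbers, $K^m\to K$ pointwise in probability. The second moments are uniformly bounded, so the convergence also holds in $L^1(\mathbb P\otimes\mu\otimes\mu)$. For a unit harmonic $Y$ of degree $k$, Lemma 10(d) and (4) give w.h.p.

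$$\iint K^m(x,x')Y(x)Y(x')\,d\mu\,d\mu=\sup_{\|\mathbf U\|\le1}\langle\Lambda\mathbf U,Y\rangle_{L^2}^2\le Ce^{-3tA^{1/3}k^{2/3}}.$$

Letting $m\to\infty$ gives the same bound for $\lambda_k$. Since $t<1$ is arbitrary, (7) follows.

*Proof of (8).* For $\beta'\in[1/2,\beta_*]$, a convex combination of the two terms defining $h$ gives $h(r)\ge4\beta'^3A/r^2-(4\beta'^3-\frac12)\log m$. Minimizing over $r$ yields

$$\Omega(k)\ge3\beta'A^{1/3}k^{2/3}-(4\beta'^3-\tfrac12)\log m.$$

Choose $\beta'>\beta$ close to $\beta$, and then $t\in(\beta/\beta',1)$. By (7), $\lambda_k^{-\beta}\le Cm^{4\beta'^3-1/2}e^{t\Omega(k)}$ on $\mathcal K$, which proves (8). ∎

When $\sigma=\tanh$ or $L=1$, every function to which we apply (8) below is odd, so its hypothesis holds.

We record two further consequences of (7). First, $\|K_x\|_\beta^2=\sum_kd_k\lambda_k^{2-2\beta}<\infty$ for $\beta<1$. Second, a real-analytic function has exponentially decaying harmonics by (6), so all its source norms are finite if its harmonics are supported on $\mathcal K$. This applies to each of our networks.

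**Remark 1.** For any activation allowed in [22], formula (9) gives $\lambda_{k+2}\le\lambda_k$. Since $\sum_kd_k\lambda_k<\infty$, it follows that $\lambda_k\le Ck^{-(d-1)}$ and $\mathcal H_K\subset H^{(d-1)/2}(\mathcal X)$. For $d\ge9$, a network whose third derivative jumps across a hypersurface therefore lies outside $\mathcal H_K$. Bounded $C^2$ cubic splines produce such networks.

### B.4 Proof of Theorem 3

For a function $Q$ of two inputs, put

$$[\![Q]\!]_t=\sup_{x'}[Q(\cdot,x')]_t+[x\mapsto Q(x,x)]_t.$$

For $\psi\in\{\sigma,\sigma'\}$, put $\Psi_o(x,x')=\mathbb E\,\psi(\mathbf w^\top o(x))\psi(\mathbf w^\top o(x'))$.

**Lemma 12.** *Let $0<t<t'<s<1$. Let $o$ and $\tilde o$ be $s$-regular, with Gram functions $Q$ and $\tilde Q$.*

*(a) $[\![\Psi_o]\!]_t\le C$ and $[\![\Psi_o-\Psi_{\tilde o}]\!]_t\le C[\![Q-\tilde Q]\!]_{t'}$.*

*(b) Let $Z_1,\dots,Z_N$, with $N\ge m/2$, be independent copies of $Z(x,x')=\xi\,\psi(\mathbf w^\top o(x))\psi(\mathbf w^\top o(x'))$. Here $\xi$ is either $1$ or an independent squared standard Gaussian. Then*

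$$\mathbb E\Big[\!\!\Big[N^{-1}\sum_jZ_j-\Psi_o\Big]\!\!\Big]_t\le Cm^{-1/2}.$$

*Proof.* (a) For $G=\mathbf w^\top o$ and $\psi_1,\psi_2\in\mathcal S$, Lemmas 8 and 9 give

$$\big[\mathbb E\,\psi_1(G(\cdot))\psi_2(G(x'))\big]_{t'}\le C\,\mathbb E\,\omega(G)\le C.\tag{10}$$

This proves the first bound, taking $\psi_1=\psi^2$ and $\psi_2=1$ for the diagonal.

For $u\in[0,1]$, the map $o_u=(\sqrt u\,o,\sqrt{1-u}\,\tilde o)$ is $s$-regular. Let $G=\mathbf w^\top o_u$ and $D=Q-\tilde Q$. Gaussian integration by parts [19] gives

$$\begin{aligned}\partial_u\Psi_{o_u}(x,x')={}&\tfrac12D(x,x)\,\mathbb E\,\psi''(G(x))\psi(G(x'))+D(x,x')\,\mathbb E\,\psi'(G(x))\psi'(G(x'))\\&+\tfrac12D(x',x')\,\mathbb E\,\psi(G(x))\psi''(G(x')).\end{aligned}$$

On the diagonal this equals $\frac12D(x,x)\,\mathbb E(\psi^2)''(G(x))$. Apply (10) and Lemma 7(b), and integrate over $u$.

(b) Let $G=\mathbf w^\top o$ and $\omega=\omega(G)$. Regard $Z$ as an element of the Hilbert tensor product $\mathcal B$ with norm $[\cdot]_t$ in $x$ and the Sobolev norm $H^d$ in $x'$. By Sobolev embedding, the norm of $\mathcal B$ controls $\sup_{x'}[Z(\cdot,x')]_t$.

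The chain rule gives $\|\psi(G)\|_{H^d}\le C(1+[G]_s)^d\le C(1+\log\omega)^d$. Therefore Lemma 8 yields

$$\|Z\|_{\mathcal B}\le C\xi(1+\log\omega)^d\max\{\omega^{1/2},m^{-1/2}\omega\}.$$

By Lemma 9,

$$\mathbb E\|Z\|_{\mathcal B}^2\mathbf 1_{\omega\le m}\le C,\qquad\mathbb E\|Z\|_{\mathcal B}\mathbf 1_{\omega>m}\le Cm^{-1/2}.$$

Center the two parts separately. Use the Hilbert-space variance identity for the first and the triangle inequality for the second. The diagonal $\xi\psi^2(G)$ is handled in the same way, directly in $[\cdot]_t$. ∎

*Proof of Theorem 3.* Take independent networks of widths $m$ and $2m$, and mark the second by tildes. Replacing $m$ by $2m$ changes $\Omega$ by at most $\frac12\log2$. We may therefore use the width-$m$ norms $[\cdot]_t$ for both. By Lemma 10, their layer outputs up to layer $L-1$ are w.h.p. $s$-regular for any fixed $s<1$.

We claim that for all $t<1$, $\epsilon>0$ and $\ell\le L-1$, w.h.p.

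$$[\![Q^\ell]\!]_t+[\![\tilde Q^\ell]\!]_t\le C,\qquad[\![Q^\ell-\tilde Q^\ell]\!]_t\le m^{-1/2+\epsilon}.$$

This is immediate for $\ell=0$. For the induction step, Lemma 12(b) and Markov's inequality compare $Q^\ell$ with $c_\sigma\Psi_{o^{\ell-1}}$, and likewise for the second network. Lemma 12(a) compares these two conditional means, using the induction hypothesis at some $t'>t$.

The same argument with $\psi=\sigma'$ and $\xi=a_j^2$ applies to the second factor in (2). Lemma 7(b) and (8) then give, w.h.p.,

$$\sup_x\|K_x^m-K_x^{2m}\|_\beta\le m^{4\beta^3-1+\epsilon}.$$

We may assume that $\epsilon<1-4\beta^3$. Apply this bound at the widths $m,2m,4m,\dots$. Both the errors and the failure probabilities form geometric series. Thus, w.h.p., $K_x^{2^im}$ converges in $\|\cdot\|_\beta$ as $i\to\infty$, uniformly in $x$, to a limit within $Cm^{4\beta^3-1+\epsilon}$ of $K_x^m$.

The source norm controls the supremum norm, so the limiting kernel is continuous. It equals $K$ because $K^m\to K$ pointwise in probability. Starting from a smaller $\epsilon$ absorbs the constant. ∎

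## C Proofs for Gradient Descent and Stochastic Gradient Descent

We work on the events of Lemma 10 and Theorem 3. We also assume the standard Gaussian bounds $\|\mathbf W^\ell(0)\|_{\rm op}\le C\sqrt m$ and $\max_j|a_j|\le2\sqrt{\log m}$, which hold w.h.p. None of these events involves the data, $\eta$ or $T$.

### C.1 Expansion around Initialization

Decompose $\mathbf W-\mathbf W(0)=\mathbf U+\mathbf V$ orthogonally. Here $\mathbf U$ is the antisymmetric part of the last layer, with rows $\mathbf u_{j+m/2}=-\mathbf u_j$. The rest, $\mathbf V$, consists of the symmetric part of the last layer and all lower layers. We write $\nabla_U$ and $\nabla_V$ for the corresponding projections of the gradient.

Consider the region

$$\|\mathbf U\|\le2\sqrt\tau,\qquad\max_j|\mathbf u_j|\le\frac{\tau\log m}{\sqrt m},\qquad\|\mathbf V\|\le\frac{\tau^{3/2}\log m}{\sqrt m}.\tag{11}$$

The last two bounds tend to zero because $\tau\le m^{1/4}$.

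Write the last-layer rows of pair $j$ as $\bar{\mathbf w}_j\pm\mathbf u_j$. Let $\hat o$ be the output of layer $L-1$ at $\mathbf W$, and put $\hat G_j=\bar{\mathbf w}_j^\top\hat o$. Then $f_{\mathbf W}-\Lambda\mathbf U=\sum_{j\le m/2}\Delta_j$, where

$$\Delta_j=\sqrt{c_\sigma/m}\;a_j\Big(\sigma(\hat G_j+\mathbf u_j^\top\hat o)-\sigma(\hat G_j-\mathbf u_j^\top\hat o)-2\sigma'(G_j)\mathbf u_j^\top o^{L-1}\Big).$$

**Lemma 13.** *Assume (11), and fix $b'<b$. Let $z\in\mathbb C^d$ satisfy $|z|\le2$ and $|\operatorname{Im}G_j^\ell(z)|\le b'$ for all $j$ and all $\ell<L$. Let $J$ be any set of pairs with $|\operatorname{Im}G_j(z)|\le b'$. Then the functions $\Delta_j$, $j\in J$, are holomorphic at $z$, and*

$$\sum_{j\in J}|\Delta_j(z)|\le\frac{\tau^2\log^2m}m,\qquad\max_{j\in J}|\Delta_j(z)|\le\frac{\tau^{5/2}\log^3m}{m^{3/2}}.\tag{12}$$

*For $x\in\mathcal X$,*

$$\|\nabla_Uf_{\mathbf W}(x)-\nabla f_{\mathbf W(0)}(x)\|\le\frac{\tau^{3/2}\log^2m}m,\qquad\|\nabla_Vf_{\mathbf W}(x)\|\le C\sqrt{\frac{\tau\log m}m}.\tag{13}$$

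*Proof.* We show by induction over the lower layers that each preactivation vector moves by at most $C\|\mathbf V\|$, and each output vector by at most $C\|\mathbf V\|/\sqrt m$. The first bound follows from the second bound for the preceding layer and $\|\mathbf W^\ell(0)\|_{\rm op}\le C\sqrt m$. Since $\|\mathbf V\|=o(1)$, all arguments stay in a fixed strip narrower than $b$. There $\sigma$ is bounded and Lipschitz, which gives the second bound. In particular,

$$|\hat o-o^{L-1}|\le C\|\mathbf V\|/\sqrt m,\qquad\sum_j|\hat G_j-G_j|^2\le C\|\mathbf V\|^2.$$

Put $e_j=|\mathbf u_j|^2+|\hat G_j-G_j|+|\hat o-o^{L-1}|$. By (11),

$$\Big(\sum_je_j^2\Big)^{1/2}\le C\tau^{3/2}m^{-1/2}\log m.$$

The quadratic terms cancel in $\Delta_j$, so Taylor's theorem gives $|\Delta_j|\le C\sqrt{(\log m)/m}\,|\mathbf u_j|e_j$ for $j\in J$. Together with the Cauchy–Schwarz inequality, this proves (12).

At a real input, let $\sigma'_{j,\pm}=\sigma'(\hat G_j\pm\mathbf u_j^\top\hat o)$. Row $j$ of $\nabla_Uf_{\mathbf W}$ is

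$$\tfrac12\sqrt{c_\sigma/m}\;a_j(\sigma'_{j,+}+\sigma'_{j,-})\,\hat o.\tag{14}$$

It differs from row $j$ of $\nabla f_{\mathbf W(0)}$ by at most $C\sqrt{(\log m)/m}\,e_j$. This proves the first bound in (13).

The last-layer rows of $\nabla_Vf_{\mathbf W}$ have the form (14) with the difference $\sigma'_{j,+}-\sigma'_{j,-}=O(|\mathbf u_j|)$ in place of the sum. The gradient of $f_{\mathbf W}$ with respect to $\hat o$ is

$$\sqrt{c_\sigma/m}\sum_{j\le m/2}a_j\big((\sigma'_{j,+}-\sigma'_{j,-})\bar{\mathbf w}_j+(\sigma'_{j,+}+\sigma'_{j,-})\mathbf u_j\big),$$

which has norm at most $C\sqrt{\log m}\,\|\mathbf U\|$. By the chain rule, the Jacobian of $\hat o$ in the lower weights has operator norm at most $C/\sqrt m$. This proves the second bound in (13). ∎

### C.2 The Trajectory

Write $f_i=f_{\mathbf W(i)}$ and $\varrho_i^2=\mathbb A_i[(f_i(x)-y)^2]$.

**Lemma 14.** *All iterates up to time $T$ satisfy (11), and $\eta\sum_{i<T}\varrho_i\le3\tau$.*

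*Proof.* Suppose that (11) holds up to time $i<T$. Theorem 3 gives $K^m(x,x)=\chi+o(1)$ uniformly. Hence Lemma 13 gives, uniformly in $x$,

$$\|\nabla_Uf_i(x)\|^2\le2\chi,\qquad\langle\nabla_Uf_i(x),\mathbf U_i\rangle=f_i(x)+o(1).$$

The last expression differs from $f_i(x)-y$ by at most $\sqrt2$. Since $2\chi\eta\le1$,

$$\|\mathbf U_{i+1}\|^2\le\|\mathbf U_i\|^2-2\eta\varrho_i^2+2\sqrt2\,\eta\varrho_i+\eta\varrho_i^2\le\|\mathbf U_i\|^2-\tfrac12\eta\varrho_i^2+4\eta.$$

Summing gives $\|\mathbf U_{i+1}\|^2\le4\tau$ and $\eta\sum_{l\le i}\varrho_l^2\le8\tau$. Therefore $\eta\sum_{l\le i}\varrho_l\le3\tau$.

By (14), each row of $\mathbf U_{i+1}$ has norm at most $C\tau\sqrt{(\log m)/m}$. By (13), $\|\mathbf V_{i+1}\|\le C\tau^{3/2}\sqrt{(\log m)/m}$. Thus (11) holds at time $i+1$. ∎

### C.3 Proof of Theorem 2

Put $\varepsilon_\beta=m^{4\beta^3-1+\epsilon}$ and $f_i^{\rm lin}=\Lambda\mathbf U_i$.

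**(1) Control of $\|f_T-f_T^{\rm lin}\|_\beta$.** By Lemmas 10(c), 13 and 14, this difference is at most $\tau^2m^{-1}\log^2m$ on $\mathcal T(sr_m)$, for any fixed $s<1$. Lemma 7(c) and (4) give

$$[f_T-f_T^{\rm lin}]_t\le C\tau^2m^{-1/2}\log^2m$$

for any fixed $t<1$. By (8), $\|f_T-f_T^{\rm lin}\|_\beta\le C\tau^2\varepsilon_\beta$.

**(2) Control of $\|f_T^{\rm lin}-g_T\|_\beta$.** Since $\Lambda\nabla f_{\mathbf W(0)}(x)=K_x^m$, Theorem 3, Lemma 10(d), (8) and (13) give

$$\Lambda\nabla_Uf_i(x)=K_x+E_{i,x},\qquad\|E_{i,x}\|_\beta\le C\varepsilon_\beta.$$

The difference $D_i=f_i^{\rm lin}-g_i$ starts at zero and satisfies

$$D_{i+1}=D_i-\eta\,\mathbb A_i[D_i(x)K_x]-\eta\,\mathcal E_i,\tag{15}$$

where

$$\mathcal E_i=\mathbb A_i\big[(f_i-f_i^{\rm lin})(x)K_x+(f_i(x)-y)E_{i,x}\big].$$

By (12), Lemma 14 and $\tau^2\le\sqrt m$,

$$\eta\sum_{i<T}\|\mathcal E_i\|_\beta\le C\tau^3m^{-1}\log^2m+C\tau\varepsilon_\beta\le C\tau\varepsilon_\beta.$$

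The map $D\mapsto D-\eta\,\mathbb A_i[D(x)K_x]$ is nonexpansive on $\mathcal H_K$ because $\eta\chi\le1$. Taking $\beta=1/2$ therefore gives

$$\max_{i\le T}\|D_i\|_\infty\le C\max_{i\le T}\|D_i\|_{1/2}\le C\tau\varepsilon_{1/2}.$$

For general $\beta$, summing (15) now yields $\|D_T\|_\beta\le C\tau^2\varepsilon_{1/2}+C\tau\varepsilon_\beta\le C\tau^2\varepsilon_\beta$.

Adding the two estimates proves the theorem, after starting from a smaller $\epsilon$. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 5.* Odd polynomials interpolate arbitrary values on the sample, and they belong to $\mathcal H_K$ by Lemma 11. The Gram matrix is therefore invertible. The iterates $g_T$ stay in the span of the $K_{x_i}$ and converge there to $g^\dagger$. Theorem 2 bounds $\|f_{\mathbf W(T)}-g_T\|_{\mathcal H_K}$ by $Cm^{-1/10+\epsilon}$. ∎

*Proof of Corollary 6.* We use the following case of the upper bound of Blanchard and Mücke [6]. Suppose that the kernel and labels are bounded, that the $j$-th eigenvalue of $\Sigma$ is $O(j^{-1/\gamma})$, and that $f_\rho\in\Sigma^r\mathcal H_K$ with $r>0$. Then kernel GD with $\eta T\asymp n^{1/(2r+1+\gamma)}$ satisfies

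$$\|g_T-f_\rho\|_{\mathcal H_K}=O_{\mathbb P}\big(n^{-r/(2r+1+\gamma)}\big).$$

The effective dimension condition, evaluated at the $j$-th eigenvalue, gives the required decay. We take $r=\beta_0-1/2$.

Since $2\beta_0+3>4$, Theorem 2 applies for large $n$. For small enough $\epsilon'>0$, it bounds the squared network–kernel gap by $CT^4m^{-1+\epsilon'}\le CT^{1-2\beta_0}$. This proves the rate.

For uniform inputs, (7) gives the effective dimension condition for every $\gamma\in(0,1)$. For the lower bound, take the least odd $k$ with $\lambda_k^{2\beta_0}\le1/n$ and a unit harmonic $Y$ of degree $k$. Consider labels in $\{-1,1\}$ with $f_\rho=\pm\lambda_k^{\beta_0}Y$. By (7), these functions tend to zero uniformly. The two sample distributions therefore have Kullback–Leibler divergence $O(n\lambda_k^{2\beta_0})=O(1)$. The squared RKHS distance between the targets is

$$4\lambda_k^{2\beta_0-1}=n^{-1+1/(2\beta_0)+o(1)}.$$

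Le Cam's two-point inequality completes the proof. ∎

## D Proof of the Lower Bound

We prove Theorem 4. Here $\sigma=\tanh$, so $\chi>1$ and $v=\chi^{L-1}$. Constants may now depend on the fixed batches, $\eta$ and $T$. All assertions hold with probability tending to one. Until the last step, $\beta\in(1/2,\beta_*)$.

Since $K_{-x}=-K_x$ and $K^m_{-x}=-K^m_x$, we may merge equal and antipodal training points and write

$$g_T=-\eta\sum_{i<T}\mathbb A_i[(g_i(x)-y)K_x]=\sum_{x'\in P}\alpha_{x'}K_{x'}.$$

No two points of $P$ are equal or antipodal. Fix $x_0\in P$ with $\alpha_{x_0}\ne0$. By (2),

$$g^m:=\sum_{x'\in P}\alpha_{x'}K_{x'}^m=\frac{2c_\sigma}m\sum_{j\le m/2}a_j^2X_j,\qquad X_j=\sigma'(G_j)\sum_{x'\in P}\alpha_{x'}\sigma'(G_j(x'))\,Q^{L-1}(\cdot,x').\tag{16}$$

Fix $\delta\in(0,1/20)$ with $1+4\delta<\sqrt\chi$. For the layers below $L$, Lemma 10 applies with $v/\chi$ in place of $v$, which replaces $r_m$ by $\sqrt\chi\,r_m$. Hence their preactivations satisfy $|\operatorname{Im}G_j^\ell|\le b'<b$ on $\mathcal T((1+4\delta)r_m)$. Also, $o^{L-1}$ is bounded in the corresponding starred norms, trivially so if $L=1$.

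Gaussian concentration bounds these norms of all the $G_j$ by $C\sqrt{\log m}$. By Lemma 7(d), uniformly in $j$ and over great circles,

$$G_j(\theta+\zeta)=G_j(\theta)+\zeta G_j'(\theta)+o(1)\qquad\text{for }|\zeta|\le(1+4\delta)r_m.\tag{17}$$

For the same reason, $Q^{L-1}(\cdot,x')$ varies by $o(1)$ on these discs.

### D.1 Control of $\|f_T-g^m\|_\beta$

We show that, for some $c>0$,

$$\|f_T-g^m\|_\beta\le m^{4\beta^3-1-c}.\tag{18}$$

First, $f_T^{\rm lin}=-\eta\sum_{i<T}\mathbb A_i[(f_i(x)-y)\Lambda\nabla_Uf_i(x)]$. Theorem 2 gives $\|f_i-g_i\|_\infty\le Cm^{-1/2+\epsilon}$, and Theorem 3 gives $\|K_x^m\|_\beta\le C$. By (8), (13) and Lemma 10(d), $\|\Lambda\nabla_Uf_i(x)-K_x^m\|_\beta\le m^{-1/2}$. Hence

$$\|f_T^{\rm lin}-g^m\|_\beta\le Cm^{-1/2+\epsilon},$$

which suffices because $\beta>1/2$.

It remains to bound $f_T-f_T^{\rm lin}=\sum_j\Delta_j$. Call pair $j$ *exceptional* if $\operatorname{Lip}(G_j)>b/((1+2\delta)r_m)$. By Lemma 9 with $s$ close to $1$, this has conditional probability at most $m^{-1+4\delta}$ given the lower layers. By Markov's inequality there are at most $m^{5\delta}$ exceptional pairs.

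By (17), the other pairs satisfy the hypothesis of Lemma 13 on $\mathcal T((1+\delta)r_m)$. Apply the first bound in (12) to them on this tube. Apply the second bound in (12) to the exceptional pairs on $\mathcal T(sr_m)$. For every fixed $t<1$, Lemma 7(c) gives

$$[f_T-f_T^{\rm lin}]_t\le C\log^3m\,\Big(m^{-1+\frac1{2(1+\delta)^2}}+m^{-1+5\delta}\Big)\le m^{-1/2-c_0},$$

where $c_0>0$ depends only on $\delta$. Now (8) with $\epsilon=c_0/2$ proves (18).

### D.2 A Neuron with Large Source Norm

**Lemma 15.** *For every $\epsilon>0$, with probability tending to one, $\max_j\|X_j\|_\beta\ge m^{4\beta^3-\epsilon}$.*

*Proof.* *Step 1: Finding a steep neuron.* Choose a unit vector $\nu\perp x_0$ with $\nu^\top x'\ne0$ for every $x'\in P\setminus\{x_0\}$. We work along the great circle $x_0\cos\theta+\nu\sin\theta$. Condition on the lower layers. By Lemma 10(b), the covariance of $(G_j(0),G_j'(0))$ tends to $\operatorname{diag}(1,v)$, and

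$$\operatorname{Cov}\big(G_j'(0),G_j(x')\big)\to\kappa_{L-1}'(x_0^\top x')\,\nu^\top x'.$$

This limit is nonzero for $x'\ne x_0$, because $\kappa'\ge p_1>0$ on $[-1,1]$.

Fix $\delta'\in(0,\delta)$ and put $R_0=(1-\delta')b/r_m$. The event

$$|G_j(0)|\le1/\log m,\qquad R_0\le G_j'(0)\le R_0+1$$

has probability $m^{-(1-\delta')^2+o(1)}$. Given values of $(G_j(0),G_j'(0))$ in this range, each $G_j(x')$ with $x'\ne x_0$ is Gaussian with bounded variance and mean of absolute value at least $cR_0$. So all these values exceed $cR_0/2$ in absolute value with conditional probability tending to one.

The $m/2$ neurons are conditionally independent, so one of them has all these properties with probability tending to one. Write $G$ and $X$ for its functions.

*Step 2: Its Taylor coefficients are large.* By (16) and (17),

$$X(\zeta/R_0)=\frac{H(\zeta)}{\cosh^2G(\zeta/R_0)},$$

where $H$ is holomorphic, $H\to\alpha_{x_0}$ and $G(\zeta/R_0)\to\zeta$, uniformly on $|\zeta|\le(1+2\delta)b$.

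By Rouché's theorem, this function has exactly two poles in $|\zeta|\le(1+\delta)b$. They are double poles $\zeta_0$ and $\bar\zeta_0$, with $\zeta_0\to ib$. Their principal parts converge, and the leading coefficient $\alpha'$ at $\zeta_0$ tends to $-\alpha_{x_0}$. After subtracting the principal parts, the function is uniformly bounded on that disc. Its $N$-th Taylor coefficient at zero is therefore

$$2(N+1)\operatorname{Re}\big(\alpha'\zeta_0^{-N-2}\big)+O(|\zeta_0|^{-N}).$$

Since $\arg\zeta_0\to\pi/2$, for one of any two consecutive $N$ the real part is at least half the modulus in absolute value.

Fix $\beta'\in(0,\beta)$. We conclude that for some $N=8\beta'^3\log m+O(1)$,

$$\frac{|X^{(N)}(0)|}{N!}\ge\Big(\frac{R_0}{|\zeta_0|}\Big)^N\ge(1-\delta')^N\,r_m^{-N}\,m^{-o(1)}.\tag{19}$$

*Step 3: Large coefficients force a large norm.* Bernstein's inequality and (7) give

$$|X^{(N)}(0)|\le\|X\|_\beta\sum_kk^N\sqrt{d_k}\,\lambda_k^\beta\le C\|X\|_\beta\sup_{k>0}k^Ne^{-3\beta'A^{1/3}k^{2/3}},$$

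with $C$ independent of $N$. The supremum equals $(N/e)^{3N/2}(8\beta'^3A)^{-N/2}$. Using $N!\ge(N/e)^N$, we obtain

$$\frac{|X^{(N)}(0)|}{N!}\le C\|X\|_\beta\Big(\frac N{8e\beta'^3A}\Big)^{N/2}\le C\|X\|_\beta\,r_m^{-N}m^{-4\beta'^3}.$$

Compare this with (19), taking $\beta'$ close to $\beta$ and $\delta'$ small. ∎

### D.3 Proof of Theorem 4

Choose the index $j$ of Lemma 15 as a function of $\mathbf W(0)$. Condition on $\mathbf W(0)$ and on the output weights of all other pairs. By (16),

$$g^m-g_T=\frac{2c_\sigma}m\big(a_j^2X_j+Y\big),$$

where $X_j$ and $Y$ are fixed and $a_j$ is still standard Gaussian.

By the triangle inequality, the set of real $u$ with $\|uX_j+Y\|_\beta\le m^{-\epsilon}\|X_j\|_\beta$ has diameter at most $2m^{-\epsilon}$. The probability that $a_j^2$ falls in it is at most $Cm^{-\epsilon/2}$. Hence

$$\|g^m-g_T\|_\beta\ge m^{4\beta^3-1-2\epsilon}$$

with probability tending to one. Together with (18) and Theorem 2, this proves part (1) for $\beta\in(1/2,\beta_*)$.

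Finally, by Hölder's inequality, the function

$$\varphi_m(\beta)=\frac{\log\|f_T-g_T\|_\beta}{\log m}$$

is convex on $[1/2,1)$. It converges in probability to $4\beta^3-1$ on $(1/2,\beta_*)$, and it lies above each of its secant lines outside the secant's interval.

Secants near $1/2$ give $\varphi_m(1/2)\ge-1/2-o_{\mathbb P}(1)$. With Theorem 2, this completes part (1). Secants near $\beta_*$ give

$$\varphi_m(\beta)\ge3(\beta/\beta_*-1)-o_{\mathbb P}(1)\qquad(\beta_*<\beta<1).$$

Since $\|g_T\|_\beta$ is finite and independent of $m$, part (2) follows for $\beta<1$. It extends to $\beta\ge1$ because $\|F\|_{\beta'}\le C\|F\|_\beta$ whenever $\beta'\le\beta$. ∎
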